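# Black-Box Markov Learners Can Be Taught at a Cost Linear in the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher who knows the dynamics of a Markov learner can bring it to a target state at expected cost at most $C_\star$. We ask what a teacher who does not know the dynamics must pay. For a learner with $S$ knowledge states and $A$ lessons, the best known bounds are of order $S^2A\,C_\star$, one multiple of $C_\star$ for each unknown transition probability. We show that the answer is $SA\,C_\star$ up to logarithmic factors, for both epiphany and non-epiphany learners. More generally, the cost is governed by the number of distinct transition laws, however many states each law can lead to. When $K$ learners are taught in turn, the excess over the optimal cost is $\tilde O(C_\star\sqrt{SAK}+C_\star SA)$ for every $K\ge1$. This removes the $S^2A$ term from the minimax regret bounds for stochastic shortest path. The teacher keeps two batches of observations for each transition law and chooses between them at random whenever it replans. A new decoupling inequality shows that this limits the overfitting caused by adaptive data collection.

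## 1 Introduction

Machine teaching studies how to choose lessons so that a learner acquires a target concept cheaply (Goldman and Kearns, 1995; Liu et al., 2017). Most of the theory lets the teacher know how the learner responds to each lesson. A tutoring system that meets a new student has no such knowledge. It must experiment on the student it is teaching, and it pays for every experiment.

The paper *Iterative Machine Teaching for Black-Box Markov Learners*, cited here as [IMT], models this situation as a Markov decision process (MDP) with unknown transitions. It compares the teacher's cost with $C_\star$, the optimal cost under known dynamics. For dynamics that are linear in $d$ unknown parameters, it proves a bound of $\tilde O(d^2C_\star^2/c_{\min})$, where $c_{\min}$ is the smallest lesson cost. The true price of not knowing the learner is left undetermined.

For a general finite learner there are two natural candidates for this price. If the teacher must in effect estimate the dynamics, it is the number of parameters, $S^2A$. If the teacher need only try out each lesson in each state, it is $SA$. The earlier bounds in Table 1 all pay at least the former. We prove that the latter is correct.

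| | cost for one learner | excess cost for $K$ learners |
|---|---|---|
| [IMT], with $d\asymp S^2A$ | $S^4A^2C_\star^2/c_{\min}$ | – |
| Di et al. (2023), with $d\asymp S^2A$ | $S^4A^2C_\star$ | $C_\star(S^2A\sqrt K+S^4A^2)$ |
| Tarbouriech et al. (2021); Chen et al. (2021) | $S^2A\,C_\star$ | $C_\star(\sqrt{SAK}+S^2A)$ |
| **this work** | $SA\,C_\star$ | $C_\star(\sqrt{SAK}+SA)$ |
| lower bounds (Theorem 3; Rosenberg et al., 2020) | $SA\,C_\star$ | $C_\star(\sqrt{SAK}+SA)$ |

Table 1: Bounds for general finite Markov learners, without logarithmic factors. The cited regret bounds take costs in $[0,1]$ and $C_\star\ge1$.

In reinforcement learning the $S^2A$ term is called a lower-order or burn-in term, because it is eventually dominated as $K$ grows. A teacher usually has one learner, and then this term is the whole cost.

**Our contributions.**

- We give a teacher with cost $\tilde O(SA\,C_\star)$ for both epiphany and non-epiphany learners. It needs no linear model, no initial estimate and no knowledge of $C_\star$. The bound is optimal up to logarithms.
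- If the state–lesson pairs share $M$ transition laws in a known pattern, the cost is $\tilde O(MC_\star)$, with no dependence on the number of states.
- Given an upper bound on $C_\star$ of the right order, the same algorithm has minimax optimal regret, up to logarithms, for every number of learners.
- We prove a decoupling inequality (Lemma 1) that makes leave-one-out arguments usable on adaptively collected data.

## 2 Related Work

**Black-box machine teaching.** Liu et al. (2018) and Dasgupta et al. (2019) hide the learner's representation from the teacher. We follow [IMT], where the state is visible and the dynamics are hidden. The distinction between epiphany and non-epiphany learners is also taken from there.

**Reinforcement learning.** Teaching one learner is a single episode of a stochastic shortest path problem. Rosenberg et al. (2020) proved the $\Omega(C_\star\sqrt{SAK})$ regret lower bound for this problem. Tarbouriech et al. (2021) and Chen et al. (2021) matched it up to logarithms and an additive $C_\star S^2A$. The same additive term occurs for time-homogeneous episodic MDPs (Zhang et al., 2021). For that model, with no dependence on the horizon allowed, Zhou et al. (2026) ask whether a burn-in superlinear in $S$ is necessary.

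Bounds linear in $SA$ are known for deterministic systems (Koenig and Simmons, 1996), and for discounted MDPs at the price of extra powers of the horizon (Strehl et al., 2006; Ji and Li, 2023). The closest result is that of Zhang et al. (2024), who remove the burn-in for time-*inhomogeneous* MDPs. There a value function is computed from later time steps only, so for fixed sample counts it is independent of the samples against which it is tested. A Markov learner revisits its states, and this independence is lost. To our knowledge, no earlier bound for stochastic shortest path is both linear in $SA$ and polylogarithmic in $1/c_{\min}$.

**Origins of the techniques.** The union bound over histories of sample counts is due to Zhang et al. (2024). The leave-one-out construction adapts the absorbing MDP of Agarwal et al. (2020), who assume a generative model. Optimism through a fictitious jump to the goal appears in Tarbouriech et al. (2021). Bonuses of order $1/n$, analyzed through a quadratic correction of the value function, appear in Lee and Oh (2025). Random selection from paired samples recalls the supersample of Steinke and Zakynthinou (2020). Our new steps are to redraw the selection at each replanning and to analyze it through Lemma 1.

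## 3 Problem Formulation

The teacher observes the learner's state and knows the cost of each lesson. It does not know the transition probabilities.

**Notations.** The finite set $\mathcal H$ consists of the target $h^\star$ and $S$ other knowledge states. The set $\mathcal X$ contains $A$ lessons. A state may offer only a nonempty subset of the lessons, and minima over $x$ then range over that subset. For a distribution $P$ and a function $f$ on $\mathcal H$, we write $Pf=\sum_hP(h)f(h)$.

### 3.1 Finite Markov Learners

Each pair $(h,x)$ with $h\ne h^\star$ has a known *type* $j(h,x)\in\{1,\dots,M\}$. On receiving lesson $x$ in state $h$, the learner moves to

$$h'\sim P_{j(h,x)},$$

where $P_1,\dots,P_M$ are arbitrary unknown distributions on $\mathcal H$.

**Example 1 (General learner)** *Give each pair its own type. Then $M\le SA$, and the dynamics are unrestricted.*

**Example 2 (Memoryless randomized learner)** *The states are hypotheses, and the lessons on offer are the counterexamples to the current hypothesis. After counterexample $x$, the learner draws a hypothesis consistent with $x$ from an unknown distribution $P_x$. This is a black-box version of the model of Balbach and Zeugmann (2006). Here $M\le A$, although $S$ may be exponential in $A$.*

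### 3.2 The Teacher's Objective

Lesson $x$ costs $c(h,x)\ge0$ in state $h$. The teacher wants to bring the learner to $h^\star$ at small total cost, and cannot reset it. We also allow $K$ learners with the same dynamics, taught one after another from arbitrary initial states $h^{(1)},\dots,h^{(K)}$ fixed in advance. The setting of [IMT] is $K=1$.

## 4 Preliminaries and Background

**Definition 1 (Proper Policy)** *A map from states to lessons is proper if following it leads to $h^\star$ with probability one from every state.*

**Assumption 1 (Teachable Learner)** *A proper policy exists.*

Fix an optimal proper policy $\pi^\star$, and let $V^\star(h)$ be its expected cost from $h$. Put

$$C_\star=\max_hV^\star(h),\qquad \mathrm{OPT}=\sum_{k=1}^KV^\star(h^{(k)}).$$

We have $V^\star(h^\star)=0$ and, for $h\ne h^\star$ and $x=\pi^\star(h)$,

$$V^\star(h)=c(h,x)+P_{j(h,x)}V^\star. \tag{1}$$

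An *epiphany learner* satisfies $P_j(h^\star)\ge1-\gamma$ for all $j$, with a known $\gamma<1$. For a *non-epiphany learner* no such promise is made.

## 5 Teaching Finite Markov Learners: Algorithm and Analysis

### 5.1 Black-Box Teaching with Random Batch Selection: Algorithm

The algorithm takes a cost bound $B>0$, an accuracy $\epsilon\in(0,1]$, a confidence parameter $\delta\in(0,1)$ and a cap $T\ge2$ on the number of lessons. Define

$$\alpha=\frac{\epsilon}{20},\quad L=\lceil\log_2T\rceil,\quad m=ML,\quad \lambda=\ln\frac{5m^2T}{\delta},\quad \beta=\Big\lceil\frac\lambda\alpha\Big\rceil+1,\quad n_\ell=\beta2^\ell .$$

**Collecting data.** Each type $j$ has a *level* $\ell_j$, initially $0$. After $4n_\ell$ uses at level $\ell$, the type is promoted to level $\ell+1$. The $4n_\ell$ next states observed in those uses are split into a first and a second half. These are its two *batches* for level $\ell+1$, each of size $n_{\ell+1}$.

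**Teaching.** A *phase* begins at the start and after each promotion. The teacher then tosses a fresh fair coin for *every* type of positive level, to select one of its two current batches. Let $\hat P_j$ be the empirical distribution of the selected batch. The teacher solves

$$\begin{aligned}Q_V(h,x)&=(1-2\alpha)\,c(h,x)+(1-2^{-\ell_j})\,\hat P_jV-2^{-\ell_j}B,\qquad j=j(h,x),\\ V(h)&=\min\big\{B,\ \min_xQ_V(h,x)\big\}\quad(h\ne h^\star),\qquad V(h^\star)=0.\end{aligned}\tag{2}$$

At level $0$ the term with $\hat P_j$ vanishes. In effect, the teacher imagines that with probability $2^{-\ell_j}$ a lesson causes an epiphany and earns a refund of $B$.

The right side of (2) maps $[-B,B]^{\mathcal H}$ to itself and is monotone. For levels at most $L$, it is a contraction in the maximum norm with modulus $1-2^{-L}$. So (2) has a unique solution. It can be computed by the usual linear program for a discounted MDP.

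---

**Algorithm 1** Teaching with random batch selection.

**Require:** $B,\epsilon,\delta,T$.

1. Set all levels to $0$ and solve (2).
2. **while** some learner is untaught and fewer than $T$ lessons have been given **do**
3. &emsp;In the current state $h$, give a lesson minimizing $Q_V(h,\cdot)$, breaking ties in a fixed order.
4. &emsp;Record the next state. If it is $h^\star$, move on to the next learner.
5. &emsp;If the type just used is promoted, redraw all the coins and solve (2) again.
6. **end while**

---

Reaching level $L$ takes more than $T$ uses. Hence only levels $0,\dots,L-1$ occur, and there are at most $m$ phases.

### 5.2 Theoretical Analysis for a Single Learner

The difficulty is that $V$ depends on the samples in $\hat P_j$. Bounding $(P_j-\hat P_j)V$ uniformly over all $V$ loses a factor $S$ for each type.

For fixed levels, $V$ depends on the batch of type $j$ only through the number $\hat P_jV$. A leave-one-out argument then shows that each type, taken alone, rarely overfits. But the levels depend on the data too, and they have up to $m!$ possible histories. A union bound over these needs an exponential tail for the *sum* of the errors of all types.

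Leave-one-out bounds do not imply such a tail. Let $X_1,\dots,X_m$ be independent and uniform on $\mathbb F_2^S$, and let $e_i=2^S\,\mathbf 1\{X_1+\dots+X_m=0\}$. Each $e_i$ has mean one given all the variables other than $X_i$. Yet $\sum_i\ln e_i=mS\ln2$ with probability $2^{-S}$. The next lemma shows that random selection rules out such coincidences.

**Lemma 1** *Let $I$ be a set of size $m$. Let $X=(X_{i,r})_{i\in I,\,r\in\{0,1\}}$ be independent finite-valued random variables, with $X_{i,0}$ and $X_{i,1}$ identically distributed. For $\sigma\in\{0,1\}^I$, write $X_\sigma=(X_{i,\sigma_i})_{i\in I}$. Let $e_i\ge0$ be functions such that*

$$\mathbb E\,e_i(x_{-i},X_{i,0})\le1\quad\text{for every fixed value }x_{-i}\text{ of the other coordinates.}\tag{3}$$

*Let $\lambda\ge1$ and $p=e^{-\lambda}$. Let $u_i(X)$ be the largest $u$ such that $e_i(X_\sigma)\ge u$ for at least a fraction $p$ of all $\sigma$. Then*

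$$\mathbb E\exp\Big(\frac1{56\lambda}\sum_{i\in I}\ln\big(1+\tfrac p2\,u_i(X)\big)\Big)\le2^m .$$

The lemma controls an extreme quantile over the coins, at a price logarithmic in $1/p$. This matters because the teacher replans many times, and the planner is drawn to whichever batch looks best. It leads to the following guarantee.

**Proposition 1** *Under Assumption 1, suppose that $B\ge C_\star$. With probability at least $1-\delta$, the total cost of the lessons given by Algorithm 1 is at most*

$$(1+\epsilon)\,\mathrm{OPT}+2\cdot10^4\,\frac{B\,m\lambda^2}{\epsilon}.$$

Choosing $T$ suitably and doubling a guess for $B$ gives our main results.

**Theorem 1** *Under Assumption 1, suppose that all lesson costs are at least $c_{\min}>0$. There is a teacher, not given $C_\star$, that with probability at least $1-\delta$ brings a non-epiphany learner to the target at cost*

$$O\Big(M\,C_\star\log^3\frac{2MC_\star}{c_{\min}\delta}\Big).$$

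For epiphany learners the lower bound on costs is not needed.

**Theorem 2** *There is a teacher, not given $C_\star$, that with probability at least $1-\delta$ brings an epiphany learner to the target at cost*

$$O\Big(M\,C_\star\log^3\frac{2M}{(1-\gamma)\delta}\Big).$$

The constants are absolute. For general learners $M\le SA$, and a standard search argument shows that both theorems are tight up to the logarithms.

**Theorem 3** *Let $S\ge1$, $A\ge2$, $B>0$ and $1-1/(S^2A)\le\gamma\le1$. For every teacher there is a general learner with $C_\star\le B$, $c_{\min}=B/(2S)$ and $P_j(h^\star)\ge1-\gamma$ for all $j$, such that with probability at least $1/2$ the target is not reached within cost $SAB/16$.*

### 5.3 Theoretical Analysis for a Sequence of Learners

**Theorem 4** *Under Assumption 1, suppose that all lesson costs are at least $c_{\min}>0$ and that a bound $B\ge C_\star$ is known. For every $K\ge1$ there are $\epsilon$ and $T$, computable from the known quantities, such that with probability at least $1-\delta$ Algorithm 1 teaches all $K$ learners at total cost*

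$$\mathrm{OPT}+O\Big(B\big(\sqrt{MK}+M\big)\log^3\frac{2MKB}{c_{\min}\delta}\Big).$$

With $M=SA$, this is a regret bound for tabular stochastic shortest path. The term $B\sqrt{SAK}$ dominates as soon as $K\ge SA$. The earlier bounds in Table 1 need $K\ge S^3A$ for that.

## 6 Conclusion

Up to logarithms, not knowing the dynamics of a finite Markov learner multiplies the worst-case teaching cost by the number of its transition laws. The number of outcomes of those laws does not matter. A stochastic learner is therefore, in the worst case, about as cheap to teach as a deterministic one.

## A Appendix

Section B discusses the scope of the results. Lemma 1 is proved in Section C, Proposition 1 in Section D, Theorems 1, 2 and 4 in Section E, and Theorem 3 in Section F. Section G lists the standard facts that we use.

## B Additional Discussions

**Limitations.** The bounds are tight only up to logarithms, including a logarithm of $1/c_{\min}$ or $1/(1-\gamma)$. The constants are large, and we report no experiments. The learner's state must be observed. When a linear model of small dimension is available, the bounds of [IMT] and Di et al. (2023) can be smaller than ours.

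**Future directions.** We do not know whether the logarithms can be removed. Teaching under a hard deadline is also not covered, because value functions then depend on time and the leave-one-out parameter is no longer a single number. In particular, we do not settle the finite-horizon question of Zhou et al. (2026).

## C Proof of Lemma 1

*Proof:* Let $\rho=1/(14\lambda)$. Let $R\subseteq I$ contain each index independently with probability $\rho$, and let $\tau$ be uniform on $\{0,1\}^I$. Take $R$, $\tau$ and $X$ independent. For $i\in R$, let $F_i$ be the average of $e_i(X_\sigma)$ over all $\sigma$ with

$$\sigma_i=1-\tau_i\qquad\text{and}\qquad\sigma_k=\tau_k\ \text{ for all }k\in R\setminus\{i\}.$$

**Step 1: the $F_i$ are conditionally independent.** Fix $R$ and $\tau$. Call the variables $X_{i,1-\tau_i}$ with $i\in R$ *held out*. Each $F_i$ involves only one held-out variable, namely $X_{i,1-\tau_i}$. Given all the variables that are not held out, the $F_i$ are therefore independent. By (3), each has conditional mean at most $1$. Hence $\mathbb E_X\prod_{i\in R}(1+F_i)\le2^m$. Averaging over $(R,\tau)$ and applying Jensen's inequality gives

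$$\mathbb E_X\exp\Big(\mathbb E_{R,\tau}\sum_{i\in R}\ln(1+F_i)\Big)\le2^m.\tag{4}$$

**Step 2: $F_i$ detects the quantile.** Fix $X$ and $i$. We claim that

$$\Pr_{R,\tau}\big(i\in R\text{ and }F_i\ge pu_i/2\big)\ge\rho/4.\tag{5}$$

By the definition of $u_i$, there is $r\in\{0,1\}$ for which the set

$$G=\big\{\sigma_{-i}:\ e_i(X_\sigma)\ge u_i\text{ when }\sigma_i=r\big\}$$

has density $p'\ge p$ in $\{0,1\}^{I\setminus\{i\}}$. The event $\{i\in R,\ \tau_i=1-r\}$ has probability $\rho/2$. It is independent of $J=R\setminus\{i\}$ and $\tau_{-i}$. Condition on it.

Let $\xi$ be uniform on $G$. Let $g_J$ be the density of the restriction $\xi_J$ with respect to the uniform law on $\{0,1\}^J$. Among the $\sigma_{-i}$ that agree with $\tau$ on $J$, the fraction lying in $G$ is $p'g_J(\tau_J)$. Thus

$$F_i\ge p\,u_i\,g_J(\tau_J).$$

Let $\varphi(t)=t\ln t-t+1\ge0$, and let $H$ denote entropy in nats. By Lemma 4(c),

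$$\mathbb E\,\varphi(g_J(\tau_J))=\mathbb E_J\big[|J|\ln2-H(\xi_J)\big]\le\rho\big[(m-1)\ln2-\ln|G|\big]\le\rho\lambda=\tfrac1{14}.$$

For $t\le1/2$ we have $\varphi(t)\ge(1-\ln2)/2>1/7$. By Markov's inequality, $g_J(\tau_J)\ge1/2$ with probability at least $1/2$. This proves (5).

By (5), the exponent in (4) is at least $\frac\rho4\sum_i\ln(1+pu_i/2)$. Since $\rho/4=1/(56\lambda)$, the lemma follows. $\square$

## D Proof of Proposition 1

Divide all costs by $B$, so that $B=1$. Note that $\alpha\le1/20$ and $\lambda\ge2$.

We realize the interaction as follows. For each type $j$, draw in advance an independent sequence of i.i.d. states from $P_j$. The $k$th use of the type returns the $k$th entry. This does not change the law of the interaction.

Let $I=\{1,\dots,M\}\times\{1,\dots,L\}$, so that $|I|=m$. For $i=(j,\ell)$, the two batches $X_{i,0}$ and $X_{i,1}$ of type $j$ at level $\ell$ occupy fixed positions in the $j$th sequence. Different batches occupy disjoint positions, so all batches are independent. They are defined whether or not the run reaches them.

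Call $i=(j,\ell)$ *active* when $\ell_j=\ell$. An index that becomes active during the run has $2n_\ell\le T$. For a batch of index $i$ with empirical distribution $\hat P$, define

$$D_i(f)=n_\ell\big[\alpha(P_j-\hat P)f-\alpha^2\,\mathrm{Var}_{P_j}(f)\big].$$

*Proof of Proposition 1:* Lemmas 2 and 3 below show that the following statements hold outside an event of probability $(2mT+m^2+1)e^{-\lambda}$.

- **(O)** In every phase, $V\le V^\star$, and $V(h)=\min_xQ_V(h,x)$ for all $h\ne h^\star$.
- **(D)** There are numbers $Z_i\ge0$ with $\sum_iZ_i\le114\,m\lambda^2$ such that, in every phase, the selected batch of every active index $i$ satisfies $D_i(V)\le Z_i$.

**One-step drift.** Consider lesson $t$. Let $h_t$ be the current state, $c_t$ the cost, $j$ the type, $\ell$ its level and $h_t'$ the next state. Let $V_t$ be the value function of the current phase. Define

$$\Delta_t(\cdot)=V_t(\cdot)-V_t(h_t),\qquad\mu_t=P_j\Delta_t-\alpha P_j\Delta_t^2 .$$

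Suppose first that $\ell\ge1$, and let $i=(j,\ell)$. By (O), the greedy choice and $V_t\le1$,

$$\hat P_j\Delta_t\le-(1-2\alpha)c_t+2^{1-\ell}.$$

Since $\mathrm{Var}_{P_j}(V_t)\le P_j\Delta_t^2$, we also have $\mu_t\le\hat P_j\Delta_t+D_i(V_t)/(\alpha n_\ell)$. So (D) gives

$$\mu_t\le-(1-2\alpha)c_t+b_t,\qquad b_t=2^{1-\ell}+\frac{Z_i}{\alpha n_\ell}.\tag{6}$$

If $\ell=0$, then $V_t(h_t)=(1-2\alpha)c_t-1$ and $\mu_t\le1-V_t(h_t)$. In this case (6) holds with $b_t=2$.

A type is used at most $4n_\ell$ times at level $\ell$, and at most $m$ combinations of type and level occur. Therefore

$$\sum_tb_t\le8\beta m+\frac4\alpha\sum_iZ_i.\tag{7}$$

**A supermartingale.** Let $\psi(v)=v-2\alpha(v^2+2v)$. Then $\psi(0)=0$ and $1-8\alpha\le\psi'\le1$ on $[-1,1]$. Put $w_t=\psi'(V_t(h_t))$ and

$$W_t=\psi(V_t(h_t'))-\psi(V_t(h_t))=w_t\Delta_t(h_t')-2\alpha\Delta_t(h_t')^2 .$$

We have $|W_t|\le|\Delta_t(h_t')|\le2$. Given the past of the interaction, including the current coins, $h_t'$ has law $P_j$. By Lemma 4(a) and $w_t\le1$,

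$$\ln\mathbb E\big[e^{\alpha W_t}\mid\text{past}\big]\le\alpha\big(w_tP_j\Delta_t-2\alpha P_j\Delta_t^2\big)+\alpha^2P_j\Delta_t^2\le\alpha w_t\mu_t .$$

This step uses neither (O) nor (D). Hence $\exp\big(\alpha\sum_{s\le t}(W_s-w_s\mu_s)\big)$ is a supermartingale. By Lemma 4(b), outside an event of probability $e^{-\lambda}$,

$$-\sum_tw_t\mu_t\le-\sum_tW_t+\frac\lambda\alpha.\tag{8}$$

The total failure probability is at most $(2mT+m^2+2)e^{-\lambda}\le\delta$.

**Telescoping.** Split the run into maximal stretches with one learner and one phase. On each stretch, $-\sum W_t$ equals $\psi(V)$ at the first state minus $\psi(V)$ at the last state.

The start of learner $k$ contributes at most $\psi(V^\star(h^{(k)}))\le V^\star(h^{(k)})$, by (O). Arrival at $h^\star$ contributes $0$. Every other endpoint is the start or the end of a phase, and contributes at most $1$. Thus $-\sum_tW_t\le\mathrm{OPT}+2m$.

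By (6), $-w_t\mu_t\ge(1-10\alpha)c_t-b_t$. Combining this with (7), (8) and $\beta\le2\lambda/\alpha$, we obtain

$$(1-10\alpha)\sum_tc_t\le\mathrm{OPT}+2m+\frac{16m\lambda+456m\lambda^2+\lambda}{\alpha}\le\mathrm{OPT}+\frac{465\,m\lambda^2}{\alpha}.$$

Finally, $\alpha=\epsilon/20$ and $1/(1-\epsilon/2)\le1+\epsilon\le2$, which gives the stated bound. $\square$

**Lemma 2** *Statement (O) fails with probability at most $2mTe^{-\lambda}$.*

*Proof:* Consider a batch of type $j$ and level $\ell$, with size $n=n_\ell\le T/2$ and empirical distribution $\hat P$. For $v\in[0,1]$, let $g=\alpha(V^\star-v)$. By Lemma 4(a), $P_je^{g-g^2}\le1+P_jg\le e^{P_jg}$. Markov's inequality, applied to the product over the batch, shows that with probability at least $1-e^{-\lambda}$,

$$(\hat P-P_j)V^\star-\alpha\hat P(V^\star-v)^2\le\frac\lambda{\alpha n}.$$

Take a union bound over the at most $2m$ such batches and the $n+1\le T$ values $v\in\{0,1/n,\dots,1\}$. The left side is $2\alpha$-Lipschitz in $v$. So, outside an event of probability $2mTe^{-\lambda}$, all these batches satisfy

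$$(\hat P-P_j)V^\star-\alpha\hat P(V^\star-v)^2\le\frac\beta n=2^{-\ell}\qquad\text{for all }v\in[0,1].\tag{9}$$

Let $U=V^\star-\alpha(V^\star)^2$, so that $0\le U\le V^\star\le1$. Fix a phase and a state $h\ne h^\star$. Let $x=\pi^\star(h)$, with cost $c$, type $j$ and level $\ell$. We claim that $Q_U(h,x)\le U(h)$.

If $\ell=0$, then $Q_U(h,x)\le c-1\le0$, because $c\le V^\star(h)\le1$.

If $\ell\ge1$, put $\Delta=V^\star-V^\star(h)$ and $w=1-2\alpha V^\star(h)\in[1-2\alpha,1]$. By (1), $P_j\Delta=-c$. Using (9) with $v=V^\star(h)$,

$$\hat P_jU-U(h)=\hat P_j(w\Delta-\alpha\Delta^2)\le w\,\hat P_j(\Delta-\alpha\Delta^2)\le-(1-2\alpha)c+2^{-\ell}.$$

Since $\hat P_jU\ge0$, the claim follows.

The operator in (2) thus maps $U$ to a function at most $U$. Its iterates from $U$ decrease to $V$, so $V\le U\le V^\star$. Moreover,

$$\min_xQ_V(h,x)\le Q_U(h,\pi^\star(h))\le U(h)\le1,$$

so the cap in (2) has no effect. $\square$

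**Lemma 3** *Statement (D) fails with probability at most $(m^2+1)e^{-\lambda}$.*

*Proof:* Call a vector of levels $y\in\{0,\dots,L\}^M$ a *profile*. Let $p=e^{-\lambda}$.

**Step 1: leaving one type out.** Fix a profile $y$, one batch for each index, and an index $i=(j,\ell)$ that is active in $y$. Write $n=n_\ell$.

For $v\in[-1,1]$, let $V^v$ solve (2) with the expression $\hat P_jV$ replaced by the constant $v$ wherever it occurs. The modified operator is still a contraction of $[-1,1]^{\mathcal H}$. Its fixed point has three properties.

- It does not depend on the batch of index $i$.
- The solution $V$ of (2) equals $V^v$ for $v=\hat P_jV$, by uniqueness.
- It satisfies $\|V^v-V^{v'}\|_\infty\le|v-v'|$. Indeed, $\|V^v-V^{v'}\|_\infty\le\max\{|v-v'|,\,(1-2^{-L})\|V^v-V^{v'}\|_\infty\}$.

For a fixed $f:\mathcal H\to[-1,1]$, Lemma 4(a) with $g=\alpha(P_jf-f)$ gives $\mathbb Ee^{D_i(f)}\le1$, where the expectation is over the batch of index $i$. Hence the function

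$$e_i^y=\frac1{2n+1}\sum_{k=-n}^{n}\exp D_i\big(V^{k/n}\big)$$

satisfies (3). Set $e_i^y=0$ if $i$ is not active in $y$.

For $f$ and $f'$ with values in $[-1,1]$,

$$|D_i(f)-D_i(f')|\le n(2\alpha+4\alpha^2)\|f-f'\|_\infty\le n\|f-f'\|_\infty .$$

Rounding $\hat P_jV$ to a multiple of $1/n$ therefore gives

$$D_i(V)\le\ln e_i^y+\ln(2n+1)+1.\tag{10}$$

**Step 2: all histories of levels.** Let $\omega$ be an ordering of $I$. For $k=1,\dots,m$, let the profile $y_k$ give each type its largest level among the first $k$ indices of $\omega$, or $0$ if there is none. The functions

$$e_i^\omega=\frac1m\sum_{k=1}^me_i^{y_k}$$

also satisfy (3). Let $u_i^y(X)$ and $u_i^\omega(X)$ be the quantiles of $e_i^y$ and $e_i^\omega$ defined in Lemma 1. Since $e_i^{y_k}\le m\,e_i^\omega$ pointwise,

$$u_i^{y_k}\le m\,u_i^\omega\qquad\text{for every }k.\tag{11}$$

Apply Lemma 1, Markov's inequality and a union bound over the $m!$ orderings. Outside an event of probability $e^{-\lambda}$, every $\omega$ satisfies

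$$\sum_i\ln\big(1+\tfrac p2u_i^\omega\big)\le56\lambda\,(m\ln2+\ln m!+\lambda)\le112\,m\lambda^2.\tag{12}$$

**Step 3: the actual run.** Extend the coins of each phase to a uniform vector $\sigma\in\{0,1\}^I$ by adding unused coins. Whether a phase occurs, and its profile $Y$, are determined by $X$ and the coins of earlier phases. The vector $\sigma$ of that phase is independent of these.

By the definition of the quantile, the event $e_i^Y(X_\sigma)>u_i^Y(X)$ then has conditional probability at most $p$. There are at most $m$ phases and $m$ indices. So, outside an event of probability $m^2p$,

$$e_i^Y(X_\sigma)\le u_i^Y(X)\qquad\text{in every phase and for every }i.\tag{13}$$

Assume (12) and (13). List the indices in the order in which they become active, and complete the list to an ordering $\omega$. The first phase has no active index, and the profile of every later phase is one of the $y_k$.

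In any phase and for any active $i$, combine (10), (13), (11) and $2n+1\le2T$. This gives

$$D_i(V)\le\ln u_i^\omega+\ln(2mT)+1\le\ln\big(1+\tfrac p2u_i^\omega\big)+3\lambda=:Z_i .$$

The second inequality uses $\ln u\le\ln(1+pu/2)+\lambda+\ln2$ and $\ln(4mT)\le\lambda$. By (12), $\sum_iZ_i\le112m\lambda^2+3m\lambda\le114m\lambda^2$. $\square$

## E Proofs of Theorems 1, 2 and 4

Let $\Lambda=2KB+2\cdot10^4Bm\lambda^2/\epsilon$. When $B\ge C_\star$, this is at least the bound in Proposition 1.

**Choice of $T$ for positive costs.** Suppose that $B\ge c_{\min}>0$. Let

$$N=\frac{2MKB}{\epsilon\,\delta\,c_{\min}}\ge2,\qquad T=\lceil aN^2\rceil,$$

where $a\ge1$ is an absolute constant. Both $L$ and $\lambda$ are $O(\log T)$. Hence

$$\Lambda/c_{\min}=O(N\log^3T)=O\big(\sqrt{T/a}\,\log^3T\big).$$

Fix $a$ large enough that $\Lambda<Tc_{\min}$. A run of cost at most $\Lambda$ then contains fewer than $T$ lessons. With this choice, $m\lambda^2=O(M\log^3N)$.

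*Proof of Theorem 1:* Take $K=1$ and $\epsilon=1$. The known quantity $B_0=\max_{h\ne h^\star}\min_xc(h,x)$ lies between $c_{\min}$ and $C_\star$.

In stage $s=0,1,\dots$, start Algorithm 1 afresh from the current state, with $B=2^sB_0$ and the corresponding $T$ and $\Lambda_s$. Abandon the stage just before any lesson that would raise its cost above $\Lambda_s$. Since $\Lambda_s<Tc_{\min}$, every stage either reaches the target or is abandoned.

Let $s^\star$ be the first stage with $2^sB_0\ge C_\star$. By Proposition 1, applied conditionally on the earlier stages, it is abandoned with probability at most $\delta$. The ratio $\Lambda_s/2^s$ is nondecreasing, so $\sum_{s\le s^\star}\Lambda_s\le2\Lambda_{s^\star}$. Since $2^{s^\star}B_0<2C_\star$, the bound follows. $\square$

*Proof of Theorem 2:* If $B_0=0$, give free lessons until the target is reached. Otherwise use the same stages, each with confidence parameter $\delta/2$ and

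$$T=\Big\lceil\frac{\ln(2/\delta)}{1-\gamma}\Big\rceil+1 .$$

Whatever the teacher does, the probability of giving $T$ lessons without reaching the target is at most $\gamma^T\le\delta/2$. Outside that event, no stage stops at its cap with the learner untaught. Stage $s^\star$ is abandoned with probability at most $\delta/2$.

So with probability at least $1-\delta$, the target is reached at cost at most $2\Lambda_{s^\star}$. Here $L$ and $\lambda$ are both $O\big(\log\frac{2M}{(1-\gamma)\delta}\big)$. $\square$

*Proof of Theorem 4:* Take $\epsilon=\min\{1,\sqrt{M/K}\}$, and choose $T$ as for positive costs. On the event of Proposition 1, the cost is at most $\Lambda$. Fewer than $T$ lessons are then given, so all $K$ learners are taught. It remains to note that $\epsilon\,\mathrm{OPT}\le B\sqrt{MK}$, that $M/\epsilon\le M+\sqrt{MK}$, and that $1/\epsilon\le\sqrt K$. $\square$

## F Proof of Theorem 3

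*Proof:* Arrange the $S$ non-target states in a cycle. Every lesson leads to $h^\star$ with probability $1-\gamma$. Otherwise it acts as follows.

- One lesson costs $B/(2S)$ and advances the learner along the cycle.
- The remaining $n=S(A-1)$ state–lesson pairs cost $B/2$. One of them, chosen uniformly at random, leads to $h^\star$. The others leave the state unchanged.

A teacher who knows the special pair pays at most $B$, so $C_\star\le B$.

Now consider any teacher with budget $nB/8$. It gives at most $nS/4$ lessons, so an epiphany occurs with probability at most $nS(1-\gamma)/4\le1/4$. It also tries at most $n/4$ expensive pairs. Until it tries the special pair, it behaves as it would on a learner that has none. It therefore tries the special pair with probability at most $1/4$.

On average over the special pair, and hence for some choice of it, the teacher fails within this budget with probability at least $1/2$. Finally, $nB/8\ge SAB/16$. $\square$

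## G Additional Lemmas

**Lemma 4**

*(a) For $|g|\le1$, we have $e^g\le1+g+g^2$. For $|g|\le1/2$, we have $e^{g-g^2}\le1+g$.*

*(b) (Ville's inequality.) A nonnegative supermartingale that starts at $1$ ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$.*

*(c) (Shearer's inequality.) Let $\xi=(\xi_1,\dots,\xi_n)$ be finite-valued, and let $J$ contain each coordinate with probability $\rho$. Then $\mathbb E_JH(\xi_J)\ge\rho H(\xi)$.*

Part (c) follows from the chain rule, since $H(\xi_J)\ge\sum_{k\in J}H(\xi_k\mid\xi_1,\dots,\xi_{k-1})$ for every $J$.
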